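# THE AVERAGE MONOTONE REGRESSION QUANTILE WITH COVARIATES: OPTIMAL RATE ACCELERATION AND COVERAGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling in stages can accelerate the estimation of a monotone regression quantile to the parametric rate. We determine when this remains possible if each subject carries $d$ covariates that the experimenter cannot control. The quantile is then a function of the covariates, and the target is its population average. We assume sub-Gaussian errors, a slope in the dose bounded away from zero, and known Hölder smoothness $a>1$ in the dose and $b\le a$ in the covariates. With $D=d/b$, the minimax rate over all sequential dose assignments is, up to logarithmic factors,
$$
n^{-1/2}\ \vee\ n^{-a/(2+D)}\ \vee\ n^{-(4-2/a)/(4+D)} .
$$
The covariate density is assumed bounded above and below, and known if $D>4$. When $D<4(a-1)/\max(a,2)$, three stages give a root-$n$ estimator. If also the error variance is bounded below, they give a credible interval with asymptotically exact coverage. Within this region, two stages suffice if $D<2a-2-1/a$, and no two-stage procedure has the parametric rate if $D>2a-2-1/a$.

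*Keywords and phrases:* Monotone regression, effective dose, multistage sampling, rate acceleration, minimax rate, higher-order correction, coverage.

## 1. Introduction

The point where an increasing regression function reaches a prescribed level is called a regression quantile, or an effective dose in bioassay. With a design fixed in advance it can be estimated only at a nonparametric rate, whereas the recursion of Robbins and Monro [17] can attain the rate $n^{-1/2}$. See Yu et al. [20] for recent work on the sequential problem. Tang et al. [19] showed that two stages already give the parametric rate. Chakraborty and Ghosal [6] obtained a Bayesian version by drawing the second sample from a first-stage credible interval, assuming that the derivative is Hölder continuous of order at least $1/2$. Belitser et al. [1] and Mallik et al. [15] studied acceleration for other parameters. Duchi et al. [9] gave lower bounds for convex optimization in a limited number of rounds.

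In these papers the experimenter controls every argument of the regression function. In a dose-finding study, however, the response also depends on characteristics $Z$ of the subject, and each subject is treated once. Consider therefore the model
$$
Y_i=f(X_i,Z_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}
$$
where the covariates $Z_i\in[0,1]^d$ are i.i.d. and only the dose $X_i$ is chosen. The regression quantile becomes a function $\mu(z)$. Its population average $\theta=\mathrm E\mu(Z)$ is the counterpart of the parameter in [6, 19]. We ask whether adaptive dosing still gives the parametric rate, how many stages this takes, and what the best rate is otherwise.

Active learning of an entire boundary was studied by Castro and Nowak [5], and active subsampling for a parametric individualized threshold by Duan and Ning [8]. The closest results on functionals like $\theta$ are those of Chen and Gao [7]. They treat integrals over submanifolds and contour sets under a nonadaptive i.i.d. design, where the rates are slower than $n^{-1/2}$. Bonvini and Kennedy [4] used higher-order corrections for the average response at a fixed dose, also without adaptive sampling. For smooth integral functionals, Bickel and Ritov [2] and Birgé and Massart [3] identified the critical smoothness, which is $d/4$ in dimension $d$. To our knowledge, the rate for $\theta$ under adaptive dosing has not been determined.

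We find the minimax exponent over all sequential designs, for Hölder smoothness $a>1$ in the dose and $b\le a$ in the covariates. Covariates create two separate obstructions to the parametric rate, and no amount of adaptivity removes either. When $a=b=s$, the critical smoothness is
$$
\max\Big\{\frac{1+\sqrt{1+2d}}2,\ 1+\frac d4\Big\}.
$$
Above it, we construct a three-stage procedure with the parametric rate. Under mild conditions on the error variance, it has asymptotically exact coverage, and for binary responses it has the smallest possible asymptotic variance. The third stage cannot always be omitted. For example, take the smoothness $3/2$, for which two stages suffice in [6]. With a single covariate, three stages are necessary and sufficient.

Several tools are borrowed. We estimate the terms of an expansion by multilinear statistics, as in [3] and Robins et al. [18]. We retain only certain combinations of resolutions, as in Kerkyacharian and Picard [13] and [18], and use a separate subsample for each factor, as in Newey and Robins [16]. The lower bounds use random signs as in [2, 3] and moment matching as in Lepski et al. [14]. That limited smoothness of a functional can obstruct the parametric rate goes back to Ibragimov et al. [12]. The new difficulty is that our expansion involves dose derivatives along an unknown surface. The spread of the doses must therefore be chosen jointly with the covariate resolution in every factor.

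Section 2 gives the assumptions, and Section 3 the optimal rate. Section 4 presents the multistage procedure, its coverage and the number of stages needed. Section 5 illustrates the thresholds. Proofs are in Section 6.

## 2. Assumptions, designs and the average quantile

Fix $d\ge1$, $a>1$, $0<b\le a$ and $L\ge2$, all assumed known. After subtracting a constant from the responses, we take the target level to be $0$. The norm $\|g\|_{C^s}$ is the largest of the sup norms of the derivatives of order at most $\lceil s\rceil-1$ and the Hölder constants, of order $s-\lceil s\rceil+1$, of the highest of these derivatives.

*Regression function.* For all $x\in[0,1]$ and $z\in[0,1]^d$,
$$
\|f(\cdot,z)\|_{C^a}\le L,\qquad \|f(x,\cdot)\|_{C^b}\le L,\qquad \partial_xf(x,z)\ge 1/L,
$$
and $f(\cdot,z)$ has a zero $\mu(z)\in[1/4,3/4]$.

*Covariates.* The $Z_i$ are i.i.d. with a law $P$ whose density lies between $1/L$ and $L$. No smoothness of the density is assumed.

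*Error distribution.* Given the covariates, the past and the current dose, the law of $\varepsilon_i$ depends only on $(X_i,Z_i)=(x,z)$. It has mean zero and variance $\sigma^2(x,z)$, and $\mathrm Ee^{t\varepsilon_i}\le e^{L^2t^2/2}$ for all $t$. It is otherwise unknown. Binary responses, coded as $\pm1$, are included.

Let $\mathcal M$ denote the class of all such models.

*Designs.* In a sequential design, $X_i\in[0,1]$ may depend on all the covariates, on external randomization and on $Y_1,\dots,Y_{i-1}$. In a $K$-stage design, the subjects form $K$ consecutive batches of fixed sizes, and $X_i$ may use responses from earlier batches only.

*Regression quantile.* The parameter is $\theta=P\mu=\int\mu\,dP$. We write $\beta(z)=\partial_xf(\mu(z),z)$.

*Notation.* Put $D=d/b$, $\tau=1-1/a$, $\ell=\lceil a\rceil-1$ and
$$
\gamma_s=\frac{s}{2s+(s-1)D},\qquad \gamma_\infty=\frac1{2+D},
$$
$$
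e_*=\min\{a\gamma_\infty,\ (2-1/a)\gamma_2\},\qquad e_0=\min\{1/2,\ e_*\}.
$$
Define $\omega_0=0$ and
$$
\omega_k=\min\Big\{\gamma_\infty,\ \frac{1+\omega_{k-1}}{2+D+1/a}\Big\}. \tag{2.1}
$$
The fixed point of the affine map in (2.1) exceeds $\gamma_\infty$, so $\omega_k=\gamma_\infty$ for all large $k$. Constants in $\lesssim$, $O(\cdot)$ and $O_P(\cdot)$ do not depend on $n$ or on the model in $\mathcal M$.

## 3. The optimal rate under adaptive dosing

**Theorem 3.1.**

(a) *Let $K$ satisfy $a\omega_{K-1}\ge e_0$. If $D>4$, assume that $P$ is known. There are a $K$-stage design, an estimator $\hat\theta$ and a constant $C$ such that*
$$
\sup_{\mathcal M}\ \Pr\{|\hat\theta-\theta|>n^{-e_0}(\log n)^C\}\to0 .
$$

(b) *For every sequence of sequential designs and estimators,*
$$
\liminf_{n\to\infty}\ \sup_{\mathcal M}\ \Pr\{|\hat\theta-\theta|>n^{-e_0}(\log n)^{-a-1}\}\ge1/4 .
$$
*This holds even if $P$ is known to be uniform and the responses are binary.*

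A fixed number of stages is thus as good as fully sequential sampling, up to logarithmic factors. Since $D\ge1/a$, and $\omega_2=\gamma_\infty$ exactly when $a(a-1)(2+D)\ge1$, one may take $K=3$ whenever $a\ge4/3$.

The two nonparametric terms have the following interpretation. The quantile at a given covariate value can be located to within about $n^{-\gamma_\infty}$. Inside such a window, an $a$-smooth dose-response curve can oscillate with height $n^{-a\gamma_\infty}$, and the data cannot tell whether the quantiles sit on its crests or in its troughs. Next, a perturbation of height $\eta$ and dose-width $\eta^{1/a}$ changes both the level and the slope of the curve. Even if its sign varies at random with $z$, it moves $\theta$ by about $\eta^{2-1/a}$. Such a perturbation cannot be detected when $\eta\ll n^{-\gamma_2}$.

The inequality $e_*>1/2$ is equivalent to
$$
D<\frac{4(a-1)}{\max(a,2)} . \tag{3.1}
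$$
If the reverse strict inequality holds, every procedure is polynomially slower than $n^{-1/2}$. Under (3.1), the logarithmic factor can be removed, as we show next. Note that (3.1) gives $2(a-1)>1/a$, hence $a>4/3$ and $\omega_2=\gamma_\infty$.

## 4. Multistage sampling, a credible interval and its coverage

Choose $K$ and $\rho$ with
$$
\gamma_\infty\le\rho\le\min\{e_*,\,a\omega_{K-1}\}. \tag{4.1}
$$
For Theorem 3.1 we take $\rho=e_0$. Put
$$
N=\lfloor n/\log^2n\rfloor,\qquad \nu=N/\log^2n,\qquad \delta=\nu^{-\gamma_\infty},\qquad r=\nu^{-\rho}.
$$
A *group* is a set of $N$ subjects used for no other purpose. We need $O(\log n)$ groups, hence $o(n)$ subjects in all groups together. For $\eta\in(0,1)$, let $\mathcal Q(\eta)$ be the partition of $[0,1]^d$ into cubes of side $1/\lceil\eta^{-1/b}\rceil$, and let $z_Q$ be the center of the cube $Q$.

*Localization.* Stage $k<K$ uses one group to improve the current estimate $m$ of $\mu$, starting from $m\equiv1/2$. Put $W=\nu^{-\omega_{k-1}}$, $\eta=\nu^{-\omega_k}$ and $w=\eta^{1/a}$. For $Q\in\mathcal Q(\eta)$ and a large constant $C_k$, let
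$$
J_Q=\{x\in[1/4,3/4]:|x-m(z_Q)|\le C_k(W+w)\}.
$$
Cover $J_Q$ by consecutive intervals of length $\ell w$, each carrying $\ell+1$ doses at spacing $w$. A subject with covariate in $Q$ receives one of these doses, chosen uniformly at random.

For each cube and dose, fit a polynomial in $z$ of degree less than $b$ by least squares. Interpolate the fits in $x$ on each interval, and call the result $\hat f$. The new estimate at $z\in Q$ minimizes $|\hat f(\cdot,z)|$ over a finite $\eta$-net of $J_Q$. Let $\tilde\mu$ be the estimate after $K-1$ stages.

*Expansion.* All doses in stage $K$ are based on $\tilde\mu$. One group performs a further localization step, which yields $\hat\mu$ and $\hat f$. By (4.1), $\omega_{K-1}\ge\gamma_\infty/a$, so $\omega_K=\gamma_\infty$ and this step has $\eta=\delta$. Define
$$
A_j(z)=\partial_x^jf(\hat\mu(z),z)/j!,\qquad 0\le j\le\ell .
$$
For $j\ge1$, define $\hat A_j$ in the same way from $\hat f$, truncated to $[1/L,L]$ for $j=1$ and to $[-L,L]$ for $j\ge2$. Put $\hat A_0=0$ and $E_j=A_j-\hat A_j$.

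Let $v(s_1,\dots,s_\ell)$ be the analytic solution near $s=0$ of
$$
1+(\hat A_1+s_1)v+\sum_{j=2}^{\ell}s_jv^j=0,\qquad v(0)=-1/\hat A_1 . \tag{4.2}
$$
Take its Taylor polynomial of degree $\ell$, substitute $s_1=E_1$ and $s_j=(\hat A_j+E_j)E_0^{j-1}$ for $j\ge2$, and multiply by $E_0$. The result has the form
$$
-\frac{E_0}{\hat A_1}+\sum_{\mathbf j}c_{\mathbf j}\,E_{j_1}\cdots E_{j_k}. \tag{4.3}
$$
The sum is finite, every term has $k\ge2$, and the $c_{\mathbf j}$ are known bounded functions of $z$. By construction, every $\mathbf j=(j_1,\dots,j_k)$ satisfies
$$
\sum_{p=1}^k(j_p-1)\le-1. \tag{4.4}
$$
Expression (4.3) approximates $\mu-\hat\mu$, and we estimate its integral term by term.

*Estimation of the factors.* Let $\eta_l=2^{-l}\delta$ for $l=0,\dots,\bar l$, where $\bar l$ is the last index with $\eta_l\ge r$. Put $w_l=\eta_l^{1/a}$. In a *group of level $l$*, a subject with covariate in $Q\in\mathcal Q(\eta_l)$ receives the dose $x_{Q,t}=\tilde\mu(z_Q)+tw_l$, with $t$ uniform on $\{0,\dots,\ell\}$. Let $\lambda_{Q,t}$ be the Lagrange polynomials of these doses, and put
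$$
q_{j,t}(z)=\lambda_{Q,t}^{(j)}(\hat\mu(z))/j!,\qquad z\in Q.
$$
Use one group of each level for each position $p$ that occurs in the products (4.3). Call a level *coarse* if $\eta_l\ge\nu^{-\gamma_2}$, and *fine* otherwise.

At a coarse level, estimate $f(x_{Q,t},\cdot)$ on $Q$ by a polynomial $\hat f_{Q,t}$ of degree less than $b$, as follows.

- If $D\le4$, use least squares. Let $\tilde P$ be the empirical law of the covariates in one additional group.
- If $D>4$, let $K_Q$ be the kernel of the $L_2(P)$-projection onto these polynomials on $Q$. Put $\hat f_{Q,t}(z)=(\ell+1)N^{-1}\sum_iK_Q(z,Z_i)1\{Z_i\in Q,\,t_i=t\}Y_i$ and $\tilde P=P$.

Define a random function and a random signed measure by
$$
T^p_{j,l}(z)=\sum_tq_{j,t}(z)\hat f_{Q,t}(z)-\hat A_j(z),\qquad d\Xi^p_{j,l}=T^p_{j,l}\,d\tilde P .
$$
At a fine level we do not smooth in $z$, and define only the measure, by
$$
\int H\,d\Xi^p_{j,l}=\frac1N\sum_iH(Z_i)\{(\ell+1)q_{j,t_i}(Z_i)Y_i-\hat A_j(Z_i)\}.
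$$
All sums over $i$ run over the relevant group. Objects of level $-1$ are zero.

*Estimation of the products.* For a term $\mathbf j$ of (4.3), retain the levels $\mathbf l=(l_1,\dots,l_k)$ if $\prod_p\eta_{l_p}^{1-j_p/a}\ge r$. Let $p^*$ be the first position at which $l_p$ is largest. By Lemma 6.3 below, the levels at all other positions are coarse. Hence we may define
$$
U_{\mathbf j,\mathbf l}=\int c_{\mathbf j}\prod_{p\ne p^*}\big(T^p_{j_p,l_p}-T^p_{j_p,l_p-1}\big)\ d\big(\Xi^{p^*}_{j_{p^*},l_{p^*}}-\Xi^{p^*}_{j_{p^*},l_{p^*}-1}\big).
$$
From one more group of level $\bar l$, with $Q_i$ the cube containing $Z_i$, compute
$$
U_0=\frac{\ell+1}N\sum_i\frac{\lambda_{Q_i,t_i}(\tilde\mu(Z_i))-\lambda_{Q_i,t_i}(\hat\mu(Z_i))}{\hat A_1(Z_i)}\,Y_i .
$$
Let $U$ be the sum of $U_0$ and all retained $U_{\mathbf j,\mathbf l}$.

*Main sample and posterior.* The remaining $n'=n-o(n)$ subjects also belong to stage $K$ and receive the doses $X_i=\tilde\mu(Z_i)$. Put
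$$
V_i=\hat\mu(Z_i)-Y_i/\hat A_1(Z_i),\qquad \hat\theta=\bar V+U .
$$
Let $\hat\sigma_V^2$ be the sample variance of the $V_i$. As a working model, treat the $V_i+U$ as independent $\mathrm N(\theta,\hat\sigma_V^2)$ observations, and put a fixed normal prior on $\theta$. Let $I_{n,\alpha}$ be the equal-tailed $(1-\alpha)$-credible interval.

**Theorem 4.1.** *Assume (3.1). Take $K=3$, or $K=2$ if $D<2a-2-1/a$, and choose $1/2<\rho<\min\{e_*,a\omega_{K-1}\}$. The law $P$ need not be known.*

(a) *$\hat\theta-\theta=O_P(n^{-1/2})$, uniformly over $\mathcal M$.*

(b) *Uniformly over the models with $\sigma^2(x,z)\ge1/L$ everywhere, $\Pr(\theta\in I_{n,\alpha})\to1-\alpha$, and $I_{n,\alpha}$ has length $O_P(n^{-1/2})$.*

(c) *For any fixed such model in which $\sigma^2(\cdot,z)$ is continuous for every $z$,*
$$
\sqrt n(\hat\theta-\theta)\Rightarrow \mathrm N(0,v_*),\qquad v_*=\operatorname{Var}\mu(Z)+\mathrm E\frac{\sigma^2(\mu(Z),Z)}{\beta(Z)^2}.
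$$

For binary responses, no design or estimator improves on this variance.

**Proposition 4.2.** *Fix a binary model that satisfies the assumptions with a constant smaller than $L$, with $\sup|f|<1$ and $1/4<\mu<3/4$. For every $t_0>0$ and every sequence of sequential designs and estimators,*
$$
\liminf_{n\to\infty}\ \sup\ n\,\mathrm E(\hat\theta-\theta)^2\ge v_* .
$$
*The supremum is over the binary models in $\mathcal M$ whose regression function and covariate density are uniformly within $t_0$ of the given ones.*

The number of stages in Theorem 4.1 is also optimal, except possibly on the boundary $D=2a-2-1/a$.

**Theorem 4.3.** *Let $K=1$, or let $K=2$ and $D>2a-2-1/a$. Then $t_K=(1+\omega_{K-1})/(2+1/a)$ is less than $1/2$. For every $t>t_K$ and every sequence of $K$-stage designs and estimators,*
$$
\liminf_{n\to\infty}\ \sup_{\mathcal M}\ \Pr\{|\hat\theta-\theta|>n^{-t}\}\ge1/4 .
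$$

## 5. Illustration of the thresholds

Let $a=b=s$. Table 1 gives the critical values of $s$. The rate $n^{-1/2}$ is attainable above the tabulated value and unattainable below it. The two-stage threshold is $\max\{(1+\sqrt{3+2d})/2,\,1+d/4\}$. A third stage lowers the threshold exactly when $d\le5$, and a fourth never does.

*Table 1. Critical smoothness for the parametric rate.*

| Number of covariates $d$ | 1 | 2 | 3 | 4 | 5 | $d\ge6$ |
|---|---|---|---|---|---|---|
| Two stages | 1.618 | 1.823 | 2 | 2.158 | 2.303 | $1+d/4$ |
| Three stages, or fully sequential | 1.366 | 1.618 | 1.823 | 2 | 2.25 | $1+d/4$ |

We have not determined the logarithmic factors, or the exact one- and two-stage rates when the condition of Theorem 3.1(a) fails. The upper bounds do not cover $b>a$, unknown smoothness, or an unknown covariate density when $b<d/4$.

## 6. Proofs

We use three elementary facts.

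(F1) The slope bound gives $|\mu(z)-\mu(z')|\lesssim|z-z'|^{b\wedge1}$. Since $a\ge b\vee1$, the oscillation of $\mu$ on a cube of $\mathcal Q(\eta)$ is $O(\eta^{1/a})$.

(F2) Interpolate a function with bounded $C^a$-norm at $\ell+1$ points with spacing $w$. Within distance $O(w)$ of these points, the $j$th derivatives of the Lagrange polynomials are $O(w^{-j})$. For $j\le\ell$, the $j$th derivative of the interpolation error is $O(w^{a-j})$. This follows by subtracting the Taylor polynomial at the point of evaluation.

(F3) Suppose that the expected number $n_Q$ of subjects in $Q\in\mathcal Q(\eta)$ who receive a given dose satisfies $n_Q\gtrsim\log^2n$. By Bernstein's inequality, outside an event of probability $O(e^{-c\log^2n})$, the Gram matrix of the monomials rescaled to $Q$ has all its eigenvalues of order $n_Q$. The least squares weights at any $z\in Q$ are then $O(1/n_Q)$ and reproduce polynomials of degree less than $b$. Given the covariates and doses, the fit therefore has bias $O(\eta)$ uniformly on $Q$. Its centered coefficients are sub-Gaussian with variance proxy $O(1/n_Q)$.

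### 6.1. Upper bounds

**Lemma 6.1.** *With probability tending to one uniformly over $\mathcal M$,*
$$
\|\tilde\mu-\mu\|_\infty\lesssim\nu^{-\omega_{K-1}},\qquad \|\hat\mu-\mu\|_\infty\lesssim\delta,\qquad \|E_j\|_\infty\lesssim\delta^{1-j/a}\quad(0\le j\le\ell).
$$

*Proof.* Consider localization step $k$, and suppose inductively that $\|m-\mu\|_\infty\lesssim W$. By (F1), $\mu(z)\in J_Q$ for all $z\in Q$ if $C_k$ is large. Each cube carries $O(1+W/w)$ doses. Hence, by (2.1),
$$
n_Q\gtrsim N\eta^D\min(1,w/W)\ge\eta^{-2}\log^2n .
$$
There are $O(n)$ pairs of a cube and a dose. By (F3) and a union bound, all fits have uniform error $O(\eta)$ with probability tending to one. Then (F2) gives $|\partial_x^j(\hat f-f)|\lesssim\eta^{1-j/a}$ on $J_Q\times Q$.

Some point of the net has $|\hat f|\lesssim\eta$. So the minimizer has $|f|\lesssim\eta$ and lies within $O(\eta)$ of $\mu(z)$. This completes the induction. The bounds on $E_j$ follow from step $K$, since truncation does not increase the errors. ∎

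From now on we condition on the localization groups and work on the event of Lemma 6.1. By (4.1),
$$
\delta\le\nu^{-\omega_{K-1}}\le r^{1/a}\le w_l\qquad(0\le l\le\bar l). \tag{6.1}
$$
Together with (F1), this shows that for $z\in Q\in\mathcal Q(\eta_l)$, both $\hat\mu(z)$ and $\tilde\mu(z)$ are within $O(w_l)$ of the doses $x_{Q,t}$. Thus (F2) applies at every level.

**Lemma 6.2.** *Expression (4.3) differs from $\mu-\hat\mu$ by $O(\delta^a)$, uniformly in $z$.*

*Proof.* By the implicit function theorem, the solution of (4.2) is analytic in a neighborhood of zero, with bounds uniform in $\hat A_1\in[1/L,L]$. The substituted values of the $s_j$ are $O(\delta^\tau)$. Multiplying (4.2) by $E_0=A_0$ shows that $u=E_0v(s)=O(\delta)$ solves $\sum_{j\le\ell}A_ju^j=0$. Taylor's theorem gives $|f(\hat\mu(z)+u,z)|\lesssim\delta^a$, and so $|\mu-\hat\mu-u|\lesssim\delta^a$. Replacing $v$ by its Taylor polynomial changes $u$ by $O(\delta^{1+\tau(\ell+1)})$, and $1+\tau(\ell+1)\ge1+\tau a=a$. ∎

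The next lemma is the reason that only two nonparametric terms enter the rate. Write $\kappa_j=1-j/a$, which is positive for $j\le\ell$.

**Lemma 6.3.** *Let $k\ge2$, let $j_1,\dots,j_k\in\{0,\dots,\ell\}$ satisfy (4.4), and let $\rho\le e_*$. Suppose that*
$$
u_1\ge\dots\ge u_k\ge\gamma_\infty,\qquad \sum_p\kappa_{j_p}u_p\le\rho. \tag{6.2}
$$
*Then $u_2\le\gamma_2$, and*
$$
\Phi(u):=\frac k2-\sum_{p=1}^k\frac{j_p}au_p-\frac D2\sum_{p=2}^ku_p\ \ge\ \min(\rho,1/2).
$$
*If $1/2<\rho<e_*$, then $\Phi(u)\ge1/2+c$ for some $c>0$ that does not depend on $u$.*

*Proof.* We first show that
$$
(1+(s-1)\tau)\gamma_s\ge e_*\qquad\text{for all integers }s\ge2. \tag{6.3}
$$
For $s=2$ this follows from the definition of $e_*$. Let $s\ge3$. If $a\le2$, the left side is at least $(3-2/a)\gamma_\infty\ge a\gamma_\infty$. If $a\ge2$, then $\tau\ge1/2$. Since $\gamma_s/\gamma_2\ge s/(2(s-1))$, we get
$$
\frac{(1+(s-1)\tau)\gamma_s}{(1+\tau)\gamma_2}\ge\frac{s+1}3\cdot\frac s{2(s-1)}\ge1 .
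$$
This proves (6.3).

Next we show that $u_s\le\gamma_s$ for $2\le s\le k$. Put $q=\sum_{p\le s}(j_p-1)$. Then $q<s(a-1)$ and $\sum_{p\le s}\kappa_{j_p}=s\tau-q/a>0$. By (4.4), at least $q+1$ of the indices $j_p$ with $p>s$ are zero. Hence (6.2) implies
$$
\rho\ge(q+1)_+\gamma_\infty+(s\tau-q/a)u_s .
$$
The function $q\mapsto(q+1)_+\gamma_\infty+(s\tau-q/a)\gamma_s$ is decreasing for $q\le-1$ and affine on $[-1,s(a-1)]$. Its values at the ends of this interval are $(1+(s-1)\tau)\gamma_s$ and $(1+s(a-1))\gamma_\infty$. Both are at least $e_*\ge\rho$. Therefore $u_s\le\gamma_s$.

Finally, since $(1+D/2)\gamma_\infty=1/2$,
$$
\Phi(u)=\sum_p\kappa_{j_p}u_p+\frac12-u_1-\Big(1+\frac D2\Big)\sum_{p\ge2}(u_p-\gamma_\infty).
$$
This function is affine, so it suffices to check the vertices of the simplex (6.2). At the vertex $u_p\equiv\gamma_\infty$,
$$
\Phi=\frac12+\Big(\sum_p\kappa_{j_p}-1\Big)\gamma_\infty>\frac12,
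$$
because some $j_p$ is zero and $k\ge2$. At any other vertex, the first $s$ coordinates have a common value $u$, the rest equal $\gamma_\infty$, and $\sum_p\kappa_{j_p}u_p=\rho$. There
$$
\Phi=\rho+\frac s2-\Big(s+\frac{(s-1)D}2\Big)u .
$$
If $s\ge2$, then $u\le\gamma_s$ gives $\Phi\ge\rho$. If $s=1$, at least $j_1$ of the other indices vanish, by (4.4). Thus
$$
\rho\ge\kappa_{j_1}u+j_1\gamma_\infty\ge\kappa_{j_1}u+(j_1/a)\rho .
$$
So $u\le\rho$ and $\Phi\ge1/2$. The first inequality in the last display is strict if $j_1=0$. The second is strict if $j_1\ge1$ and $\rho<e_*$. This gives the last assertion. ∎

**Lemma 6.4.** *Put $\theta_1=P[\hat\mu-f(\tilde\mu(\cdot),\cdot)/\hat A_1]$. For some constant $C$,*
$$
U=\theta-\theta_1+O_P\big(n^{-\min(\rho,1/2)}\log^Cn\big).
$$
*If $1/2<\rho<\min\{e_*,a\omega_{K-1}\}$, the remainder is $O_P(n^{-1/2-c})$ for some $c>0$.*

*Proof.* Put $M_l=\eta_l^{-D}$, which is the order of the number of cubes at level $l$. If $D\le4$, then $M_l\le\nu^{2D/(4+D)}\le\nu$ at coarse levels. In that case we also condition on the covariates and doses of the groups that define the $T^p_{j,l}$, and work on the event in (F3).

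*Step 1: single factors.* We suppress the position $p$. At a coarse level, let $g_{j,l}=\mathrm ET_{j,l}$. At a fine level, let $g_{j,l}(z)=\sum_tq_{j,t}(z)f(x_{Q,t},z)-\hat A_j(z)$. In both cases
$$
\|g_{j,l}-E_j\|_\infty\lesssim\eta_l^{\kappa_j}. \tag{6.4}
$$
At a coarse level, moreover,
$$
|\operatorname{Cov}(T_{j,l}(z),T_{j,l}(z'))|\lesssim\nu^{-1}w_l^{-2j}\big(1+M_l1\{z,z'\text{ lie in one cube}\}\big). \tag{6.5}
$$
At fine levels, (6.4) is (F2). For least squares, both bounds follow from (F2) and (F3). For the projection estimator, we have $|K_Q|\lesssim M_l$ and $P(Q)\asymp1/M_l$. The projection is therefore bounded in sup norm and reproduces polynomials, which gives (6.4). Bound (6.5) is then the covariance of an average of $N$ i.i.d. terms, each supported on one cube.

For any fixed function $H$ and any level,
$$
\mathrm E\int H\,d\Xi_{j,l}=P[Hg_{j,l}],\qquad \operatorname{Var}\int H\,d\Xi_{j,l}\lesssim\nu^{-1}w_l^{-2j}PH^2 . \tag{6.6}
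$$
At a fine level this is immediate. At a coarse level, (6.5) and the Cauchy–Schwarz inequality on each cube give the bound for $\operatorname{Var}P[HT_{j,l}]$. An empirical $\tilde P$ adds at most $N^{-1}P[H^2\,\mathrm ET_{j,l}^2]$. This is of the required order, because $M_l\le\nu$ in that case.

Let $\Delta_{j,l}=g_{j,l}-g_{j,l-1}$. By (6.4) and Lemma 6.1, $\|\Delta_{j,l}\|_\infty\lesssim\eta_l^{\kappa_j}=w_l^{-j}\eta_l$. Since $\nu\eta_l^{2+D}\le1$, at coarse levels
$$
\sup_z\mathrm E(T_{j,l}(z)-T_{j,l-1}(z))^2\lesssim S_{j,l}:=w_l^{-2j}M_l/\nu . \tag{6.7}
$$

*Step 2: bias of the products.* Different positions use independent groups, so
$$
\mathrm EU_{\mathbf j,\mathbf l}=P\Big[c_{\mathbf j}\prod_p\Delta^p_{j_p,l_p}\Big].
$$
Summed over all $\mathbf l$, the right side telescopes to $P[c_{\mathbf j}\prod_pg^p_{j_p,\bar l}]$. Each tuple that is not retained contributes $O(r)$, and there are $O(\log^kn)$ tuples.

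Now replace the factors $g^p_{j_p,\bar l}$ by $E_{j_p}$ one at a time. By (4.4), at least $j_p$ of the other factors have index zero and are $O(\delta)$. By (6.4) and (6.1), each replacement costs $O(r^{1-j_p/a}\delta^{j_p})=O(r)$. Thus
$$
\sum_{\mathbf l\text{ retained}}\mathrm EU_{\mathbf j,\mathbf l}=P[c_{\mathbf j}E_{j_1}\cdots E_{j_k}]+O(r\log^kn).
$$

*Step 3: variance of the products.* Fix a retained tuple, and label the positions so that $p^*=1$ and $l_1\ge\dots\ge l_k$. Writing $\eta_{l_p}=\nu^{-u_p}$, we have (6.2). Let $H$ be the integrand of $U_{\mathbf j,\mathbf l}$, and put $S=\prod_{p\ge2}S_{j_p,l_p}$. By (6.6), (6.7) and independence,
$$
\mathrm E\operatorname{Var}(U_{\mathbf j,\mathbf l}\mid H)\lesssim\nu^{-1}w_{l_1}^{-2j_1}S .
$$
The conditional mean is $P[H\Delta_{j_1,l_1}]$. By independence of the factors, $\operatorname{Cov}(H(z),H(z'))$ is a difference of two products. Telescope this difference, and use (6.5) for the factor that is changed and (6.7) for the others. This gives
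$$
\iint|\operatorname{Cov}(H(z),H(z'))|\,dP(z)\,dP(z')\lesssim S\sum_{p\ge2}M_{l_p}^{-1}\lesssim S\delta^D .
$$
The variance of the conditional mean is therefore $O(w_{l_1}^{-2j_1}\delta^{2+D}S)$. Since $\delta^{2+D}=1/\nu$,
$$
\operatorname{Var}U_{\mathbf j,\mathbf l}\lesssim\nu^{-1}w_{l_1}^{-2j_1}S=\nu^{-2\Phi(u)} .
$$

*Step 4: conclusion.* By (F2),
$$
\mathrm EU_0=P\big[\{f(\tilde\mu(\cdot),\cdot)-A_0\}/\hat A_1\big]+O(r).
$$
The Lagrange polynomials have derivatives $O(r^{-1/a})$, and $\|\tilde\mu-\hat\mu\|_\infty\lesssim\nu^{-\omega_{K-1}}$. So $U_0$ has standard deviation $O(\nu^{-1/2-\omega_{K-1}+\rho/a})$.

Combining this with Step 2 and Lemma 6.2, and using $\delta^a\le r$, we obtain $\mathrm EU=\theta-\theta_1+O(r\log^Cn)$. The standard deviation of $U$ is at most the sum of those of its $O(\log^Cn)$ terms. Step 3 and Lemma 6.3 now give both assertions. ∎

*Proof of Theorem 3.1(a) and Theorem 4.1.* Given the localization groups, the $V_i$ are i.i.d. with mean $\theta_1$ and uniformly bounded moments of every order. We have
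$$
\hat\theta-\theta=(\bar V-\theta_1)+\{U-(\theta-\theta_1)\}.
$$
Lemma 6.4 with $\rho=e_0$ proves Theorem 3.1(a).

Under the hypotheses of Theorem 4.1, we have $D<4$ and $e_*>1/2$. Also $a\omega_{K-1}>1/2$: for $K=3$ this holds because $\omega_2=\gamma_\infty$, and for $K=2$ it is the condition $D<2a-2-1/a$. Hence $\rho$ can be chosen as stated, and Lemma 6.4 gives
$$
\hat\theta-\theta=\bar V-\theta_1+o_P(n^{-1/2}),
$$
uniformly over $\mathcal M$. This proves (a).

If $\sigma^2\ge1/L$, the conditional variance of $V_i$ is bounded away from zero. The Berry–Esseen theorem and Chebyshev's inequality for $\hat\sigma_V^2$ then show that $\sqrt{n'}(\hat\theta-\theta)/\hat\sigma_V$ is asymptotically standard normal, uniformly. The posterior is normal with mean $\hat\theta+O_P(1/n)$ and variance $(1+O_P(1/n))\hat\sigma_V^2/n'$. This proves (b).

The conditional variance of $V_i$ equals
$$
\operatorname{Var}_P\{\hat\mu-f(\tilde\mu(\cdot),\cdot)/\hat A_1\}+P\{\sigma^2(\tilde\mu(\cdot),\cdot)/\hat A_1^2\}.
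$$
It converges in probability to $v_*$, by Lemma 6.1 and dominated convergence. This proves (c). ∎

### 6.2. Lower bounds

In the proofs of Theorems 3.1(b) and 4.3, $P$ is uniform and $Y=\pm1$. All regression functions satisfy $|f|\le3/4$. The Kullback–Leibler divergence between two response laws is then bounded by a constant times the squared difference of their means.

For a smooth function $\psi:[0,1]^d\to[0,1]$ supported in the open cube, let $\psi_Q$ be its copy rescaled to $Q$. We choose $\psi$ equal to $1$ on a cube of volume $3/4$. Every function below is of the form $x-m_0$ plus smooth perturbations. Each perturbation has height at most a multiple of $c\eta$, for some $\eta\to0$, and varies on scales at least of order $\eta^{1/a}$ in $x$ and $\eta^{1/b}$ in $z$. Its Hölder norms are $O(c)$ and its slope is $o(1)$. So all the models belong to $\mathcal M$ when $c$ is a small constant and $n$ is large.

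We use the standard reduction to testing. Suppose that under two priors $\theta$ falls, with probability tending to one, in two sets at distance more than $2\epsilon_n$. If the two marginal laws of the data are within $1/3$ in total variation, then every estimator errs by more than $\epsilon_n$ with maximal probability at least $1/3-o(1)$.

*Proof of Theorem 3.1(b).* **Case 1: $e_0=1/2$.** Compare $x-1/2$ with $x-1/2-cn^{-1/2}$. Under any design the divergence is $O(c^2)$, and the values of $\theta$ differ by $cn^{-1/2}$.

**Case 2: $e_0=a\gamma_\infty<1/2$.** Put $\eta=n^{-\gamma_\infty}$, $k=4\lceil\log n\rceil$ and $w=c\eta/k$. With $y=x-1/2$, let
$$
f(x,z)=y+cw^a\cos(y/w)-h(z),\qquad h=\sum_{Q\in\mathcal Q(\eta)}h_Q\psi_Q .
$$
Let the $h_Q$ be independent copies of $\pi w(B-k/2)$, where $B$ is binomial$(k,1/2)$. Under the first prior $B$ is conditioned to be even, and under the second to be odd. Both laws are symmetric. Their moments of order less than $k$ agree, because $\sum_i(-1)^i\binom ki p(i)=0$ for every polynomial $p$ of degree less than $k$.

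Solving $f=0$ gives
$$
\mu=1/2+h-cw^a\cos(h/w)+O(w^{2a-1}).
$$
Where $\psi_Q=1$, we have $\cos(h/w)=(-1)^B$. Hence $P\cos(h/w)\ge1/2$ under the first prior and $P\cos(h/w)\le-1/2$ under the second. Moreover, $Ph$ has mean zero and standard deviation $O(\eta^{1+D/2})=O(n^{-1/2})=o(w^a)$. The priors thus separate $\theta$ by a multiple of $w^a\asymp n^{-e_0}(\log n)^{-a}$.

To compare the laws of the data, condition on the covariates and the randomization. With probability tending to one, every cube contains $N_Q\lesssim n\eta^D=\eta^{-2}$ subjects. For small $c$ we then have $16N_Qh_Q^2\le1$.

Change the prior one cube at a time. Fix the coefficients outside $Q$, and let $f_0$ be the regression function with $h_Q=0$. Whatever the design, the likelihood ratio with respect to $f_0$ is
$$
\prod_{i:Z_i\in Q}(1+h_Q\xi_i)=\sum_jh_Q^jG_j,\qquad \xi_i=-\frac{Y_i\psi_Q(Z_i)}{1+Y_if_0(X_i,Z_i)},
$$
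where $G_j$ is the $j$th elementary symmetric polynomial in these $\xi_i$. Under $f_0$, the $\xi_i$ are martingale differences bounded by $4$. Adding one observation replaces $G_j$ by $G_j+\xi_iG_{j-1}$, a sum of two orthogonal terms. By induction,
$$
\mathrm EG_j^2\le16^j\binom{N_Q}j\le(16N_Q)^j/j!.
$$
The terms with $j<k$ cancel between the two priors. So the change in total variation is at most $\sum_{j\ge k}(j!)^{-1/2}=o(1/n)$. There are $O(n)$ cubes, and the total variation distance tends to zero.

**Case 3: $e_0=(2-1/a)\gamma_2<1/2$.** Put $\eta=n^{-\gamma_2}$ and $w=\eta^{1/a}$. Let $\chi$ be smooth and compactly supported, with $\chi(t)=1+t$ near $0$. Compare $f_0=y=x-1/2$ with
$$
f(x,z)=y+h(z)\chi(y/w),\qquad h=c\eta\sum_{Q\in\mathcal Q(\eta)}\zeta_Q\psi_Q,
$$
where the $\zeta_Q$ are independent uniform signs. Since $\eta=o(w)$,
$$
\mu-\frac12=-\frac h{1+h/w}=\frac{-h+h^2/w}{1-h^2/w^2}.
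$$
Thus $\theta-1/2$ has mean of order $\eta^2/w=n^{-e_0}$. Its standard deviation is $O(\eta^{1+D/2})=o(n^{-1/2})$.

Condition again on the covariates and the randomization. Under the mixture, let $m_i$ be the posterior mean, just before $Y_i$ is observed, of the sign of the cube containing $Z_i$. The likelihood factorizes over the cubes. The posterior mean of $\zeta_Q$ is therefore a martingale that starts at zero and moves only when a subject in $Q$ is observed. Each move is $O(c\eta)$, since the posterior log-odds change by $O(c\eta)$. Consequently
$$
\mathrm Em_i^2\lesssim c^2\eta^2\,\#\{i'<i:Z_{i'}\text{ and }Z_i\text{ lie in one cube}\}.
$$
The predictive mean of $Y_i$ differs from $f_0(X_i,Z_i)$ by $O(c\eta|m_i|)$. The expected number of pairs of subjects sharing a cube is $O(n^2\eta^D)$. By the chain rule, the divergence of the mixture from the law under $f_0$ is $O(c^4n^2\eta^{4+D})=O(c^4)$. Pinsker's inequality completes the proof. ∎

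*Proof of Theorem 4.3.* The hypothesis says that $a\omega_{K-1}<1/2$. Since $t_K$ is a weighted average of $1/2$ and $a\omega_{K-1}$, we have $a\omega_{K-1}<t_K<1/2$. Fix $t'\in(t_K,t)$, and put $\eta=n^{-t'}$ and $w=\eta^{1/a}$. Let $\varphi$ be smooth, with values in $[0,1]$, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. Let $m_0$ be uniform on $[0.45,0.55]$.

For $K=1$, compare $x-m_0$ with $x-m_0-c\eta\varphi((x-m_0)/w)$. The values of $\theta$ differ by $c\eta$. The doses do not depend on $m_0$, so the divergence averaged over $m_0$ is $O(n\eta^2w)=o(1)$. Some value of $m_0$ therefore gives the required pair.

For $K=2$, put $\eta_1=n^{-\omega_1}$, $w_1=\eta_1^{1/a}$ and $R=\lfloor c\eta_1/(3w)\rfloor$, which tends to infinity. For $Q\in\mathcal Q(\eta_1)$, let the $h_Q$ be independent and uniform on $\{3ws:s=1,\dots,R\}$. Let $\psi'\not\equiv0$ be a smooth function with values in $[0,1]$, supported where $\psi=1$. Define
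$$
f_0=x-m_0-\sum_Qh_Q\psi_Q(z)\,\varphi\Big(\frac{x-m_0}{w_1}\Big),
$$
$$
f_1=f_0-c\eta\sum_Q\psi'_Q(z)\,\varphi\Big(\frac{x-m_0-h_Q}w\Big).
$$
On the support of $\psi'_Q$, the two quantiles are $m_0+h_Q$ and $m_0+h_Q+c\eta\psi'_Q$. Elsewhere they agree. So the values of $\theta$ differ by a fixed multiple of $\eta$.

Call subject $i$, with $Z_i\in Q$, a *hit* if $|X_i-m_0-h_Q|\le w$. The divergence of the law under $f_0$ from that under $f_1$ is $O(\eta^2)$ times the expected number of hits under $f_0$. We bound this number on average over $m_0$ and the $h_Q$.

Fix $i$ and its cube $Q$. Condition on the covariates, the randomization, $m_0$ and the coefficients outside $Q$. The first-stage doses are then fixed. Let $N_Q$ be the number of first-stage subjects in $Q$ whose dose is within $w_1$ of $m_0$, and let $\mathbb P_s$ be the law of the first-stage responses when $h_Q=3ws$. The events $B_s=\{|X_i-m_0-3ws|\le w\}$ are disjoint and are determined by these responses.

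Put $R'=1/(w\sqrt{N_Q+1})$. If $|s-s'|\le R'$, then under $\mathbb P_s$ the variable $\log(d\mathbb P_s/d\mathbb P_{s'})$ is a sum of $N_Q$ independent terms of size $O((N_Q+1)^{-1/2})$, with total mean $O(1)$. By Hoeffding's inequality,
$$
\mathbb P_s(B_s)\le\Lambda_n\mathbb P_{s'}(B_s)+n^{-2},\qquad \Lambda_n=e^{C\sqrt{\log n}} .
$$
For every $s$ there are at least $\min(R,R')/2$ such values $s'$. Average over them, sum over $s$, and use $\sum_s\mathbb P_{s'}(B_s)\le1$. This gives
$$
\frac1R\sum_s\mathbb P_s(B_s)\le2\Lambda_n\Big(\frac1R+w\sqrt{N_Q+1}\Big)+n^{-2}.
$$
The first-stage doses do not depend on $m_0$, so $\mathrm EN_Q\lesssim1+n\eta_1^Dw_1\lesssim\eta_1^{-2}$. By Jensen's inequality, subject $i$ is a hit with probability $O(\Lambda_nw/\eta_1)+n^{-2}$. The average divergence is therefore at most
$$
O(n\eta^2\Lambda_nw/\eta_1)+o(1)=n^{1+\omega_1-(2+1/a)t'+o(1)}+o(1)\to0 .
$$
Some values of $m_0$ and the $h_Q$ give a pair with divergence tending to zero. Since $n^{-t}=o(\eta)$, the result follows. ∎

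*Proof of Proposition 4.2.* The function $k_*(x,z)=\{1-f(x,z)^2\}^{1/2}/\beta(z)$ is continuous. Let $k$ be a polynomial that approximates it uniformly. For small $|t|$, the binary models
$$
f_t=f-tk,\qquad dP_t=\{1+t(\mu-\theta)\}\,dP
$$
belong to the stated neighborhood. By the implicit function theorem, their parameter $\theta(t)$ is continuously differentiable, with
$$
\theta'(0)=\operatorname{Var}\mu(Z)+P[k(\mu(\cdot),\cdot)/\beta].
$$
Under any sequential design, the score is a sum of martingale differences. So the Fisher information is at most $nI(t)$, where
$$
I(t)=P\frac{(\mu-\theta)^2}{1+t(\mu-\theta)}+P_t\sup_x\frac{k(x,\cdot)^2}{1-f_t(x,\cdot)^2}.
$$
The van Trees inequality (Gill and Levit [11]) states that, for a smooth prior density $\pi$ that vanishes at the ends of its supporting interval and has finite Fisher information $I_\pi$, the Bayes risk is at least
$$
\Big(\int\theta'\pi\Big)^2\Big/\Big(n\int I\pi+I_\pi\Big).
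$$
Multiply by $n$ and let $n\to\infty$. Then shrink the support of $\pi$ to $0$, and finally let $k\to k_*$. Both $\theta'(0)$ and $I(0)$ tend to $\operatorname{Var}\mu(Z)+P\beta^{-2}$. This equals $v_*$, because $\sigma^2(\mu(z),z)=1$ for responses $\pm1$. ∎

The concentration and testing inequalities used above can be found in Giné and Nickl [10].
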